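\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\Sh}{\mathcal S}
\newcommand{\X}{\mathcal X}
\newcommand{\Mo}{\mathcal M_0}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\Imm}{\operatorname{Imm}}
\newcommand{\Emb}{\operatorname{Emb}}
\newcommand{\WFR}{\operatorname{WFR}}
\newcommand{\diam}{\operatorname{diam}}

\title[The Fibers of the Area Measure Map]{The Fibers of the Area Measure Map and a Nash--Kuiper Theorem for the Minkowski Problem}
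\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The square root normal field (SRNF) shape distance between two surfaces vanishes exactly when they have the same area measure. We study the set of all closed $C^1$ surfaces with a given area measure. We show that an embedded surface can be deformed to have any prescribed measure of full support and zero first moment. The deformation is continuous in the surface and in the measure, and it does not move a surface that already has this measure. It follows that the shape space is a fibration over the space of measures. Every fiber is a deformation retract of the whole shape space and is homeomorphic to it. This answers, for $C^1$ surfaces and in the sense of fibrations, two questions of Bauer, Hartman and Klassen. We also characterize the surfaces that are uniform limits of elements of a fiber, and we show that the fibration property fails for $C^2$ surfaces.
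\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This article concerns a problem shared by elastic shape analysis and convex geometry: to describe the closed surfaces in $\R^3$ that have a given area measure. Our main result is that for surfaces of class $C^1$ this constraint is completely flexible. It can be met exactly, in every isotopy class, and continuously in arbitrary families. We first review where the problem comes from and then state our results.

\subsection*{Background:}
The area measure of an oriented surface is the push-forward of its area to $S^2$ by the Gauss map. For a closed surface its first moment vanishes. By the theorem of Minkowski, Alexandrov and Fenchel--Jessen, every measure with zero first moment that is not carried by a great circle belongs to a convex body, which is unique up to translation~\cite{schneider}. It has long been known that uniqueness fails without convexity, see e.g.~\cite{horn}. There are Minkowski-type theorems for special non-convex polyhedra~\cite{alexandrov}. Burago and Ivanov~\cite{BI} and De Rosa, Lei and Young~\cite{DLY} constructed polyhedral surfaces and chains, also in higher codimension, whose distribution of tangent planes approximates a given measure. These results concern individual surfaces. We are not aware of an earlier description of the space of all solutions for a given measure.

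In shape analysis this space appears through the square root normal field (SRNF) distance of Jermyn et al.~\cite{jermyn}. Klassen and Michor~\cite{KM} found distinct closed surfaces at distance zero, by sliding pieces of a surface along a flat region. Bauer, Hartman and Klassen~\cite{BHK} then proved that the SRNF shape distance between two piecewise linear surfaces equals the Wasserstein--Fisher--Rao (WFR) distance~\cite{chizat,liero} between their area measures. They extended this to Lipschitz surfaces in~\cite{HBK}. The classes of shapes that the SRNF cannot tell apart are thus the fibers of the area measure map. The article~\cite{BHK} closes by asking whether the geometry of a fiber depends on the measure, and whether the shape space may be viewed as a fiber bundle over the space of measures. It also raises the problem of lifting paths of measures to paths of surfaces. For convex shapes, where such a lift is unique, see~\cite{CP,BCNN}.

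\subsection*{Contributions:}
Let $\Sh$ be the shape space of $C^1$ embedded closed oriented surfaces of a fixed genus. Let $\B$ be the space of measures on $S^2$ with full support and zero first moment, and let $\psi:\Sh\to\B$ be the area measure map. In Theorem~\ref{thm:main} we construct a continuous map $R:\Sh\times\B\to\Sh$ such that
\[
\psi(R(\Sigma,\mu))=\mu\qquad\text{and}\qquad R(\Sigma,\psi(\Sigma))=\Sigma .
\]
No regularity of $\mu$ is assumed; it may for instance be purely atomic. The same result holds for parametrized embeddings, and for immersions of any genus other than one. It has the following consequences.
\begin{itemize}
\item The map $\psi$ is a surjective Hurewicz fibration, and it is trivial up to fiber homotopy. Each fiber is a strong deformation retract of $\Sh$. Paths of measures can be lifted with both ends prescribed (Corollary~\ref{cor:fibration}).
\item Each fiber is a Hilbert manifold homeomorphic to $\Sh$. The outward oriented spheres with a given area measure form a space homeomorphic to $\ell^2$ (Theorem~\ref{thm:hilbert}).
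\end{itemize}
For example, every knotted torus is isotopic to a $C^1$ torus with the area measure of the unit sphere. The unit sphere can also be turned inside out through $C^1$ immersions while its area measure stays constant.

In Theorem~\ref{thm:closure} we show that a surface $f$ is a uniform limit of surfaces with area measure $\mu$ if and only if $\int h\,d\psi(f)\le\int h\,d\mu$ for every support function $h$. This is the counterpart, for the Minkowski problem, of the Nash--Kuiper theorem~\cite{nash,kuiper} for the Weyl problem. As in that theorem, the regularity matters: among $C^2$ surfaces a measure with bounded density has only convex solutions, and path lifting fails (Proposition~\ref{prop:C2}).

The proof follows the general plan of convex integration~\cite{nash,gromov}. We replace pieces of a surface by fine systems of roofs. This device is familiar from the faceting of crystals~\cite{herring} and from the theory of gradient Young measures~\cite{KP}. The main new ingredient is Theorem~\ref{thm:local}. It says that after a slight shrinking, any measure close to $\mu$ can be turned into $\mu$ by tilting every normal through a small angle. The required closeness depends only on $\mu$ and the angle, and not on the surface. This gives convergence in $C^1$, and it also allows us to follow a path of measures all the way to its end.

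\section{Shape spaces and area measures}
In this section we fix the spaces of surfaces and of measures, state the main theorem, and derive its immediate consequences.

\subsection{Spaces of surfaces}\label{sec:spaces}
Let $M$ be a smooth, closed, connected, oriented surface, and let $E$ be the Banach space $C^1(M,\R^3)/\text{translations}$. The embeddings and the immersions form open subsets $\Emb\subset\Imm\subset E$. The group $\Gamma$ of orientation preserving $C^1$ diffeomorphisms of $M$ acts on them by composition, and the \emph{shape space} is $\Sh=\Emb/\Gamma$. For $f\in\Imm$ we write $n_f$ for the unit normal and $dA_f$ for the area form. We write $|dh|_f$ for the pointwise operator norm of $dh$ in the metric induced by $f$.

We treat two cases at once. Each consists of an open set $\E\subset E$, a group $G$, and a norm $\|\cdot\|_f$ on $E$ for every $f\in\E$:
\begin{align*}
&\E=\Emb, && G=\Gamma, && \|h\|_f=\sup_{x\ne y}\frac{|h(x)-h(y)|}{|f(x)-f(y)|};\\
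&\E=\Imm,\ \chi(M)\ne0, && G=\{\mathrm{id}\}, && \|h\|_f=\max\Big\{\sup_M|dh|_f,\ \frac{\diam h(M)}{\diam f(M)}\Big\}.
\end{align*}
These norms are $G$-invariant and are equivalent to the norm of $E$, locally uniformly in $f$. The first dominates the second, and $\|f\|_f=1$. If $\|h\|_f<1$, then the segment from $f$ to $f+h$ lies in $\E$, and
\begin{equation}\label{eq:compare}
\|k\|_f\le(1+\|h\|_f)\,\|k\|_{f+h}\qquad\text{for all }k\in E .
\end{equation}
Moreover, with a constant $C_f$ that is locally bounded in $f$,
\begin{equation}\label{eq:chord}
\|h\|_f\le 2\sup_M|dh|_f+C_f\sup_M|h|\qquad\text{for all }h\in C^1(M,\R^3).
\end{equation}
For embeddings this holds because the intrinsic distance between two sufficiently close points of $f(M)$ is at most twice their Euclidean distance.

We recall the local structure of $\Sh$. Represent each element of $\Emb$ by the map whose area centroid is the origin. Given $f_0\in\Emb$, let $v$ be a smooth field close to $n_{f_0}$. Then $(x,t)\mapsto f_0(x)+tv(x)$ parametrizes a collar of $f_0(M)$, with a $C^1$ projection $\pi$ onto $M$. On an invariant neighborhood of $f_0$, the formula $\gamma(f)=\pi\circ f$ defines a continuous map into $\Gamma$ with
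\begin{equation}\label{eq:slice}
\gamma(f_0)=\mathrm{id},\qquad \gamma(f\circ\beta)=\gamma(f)\circ\beta\quad\text{for }\beta\in G .
\end{equation}
In the case of immersions we put $\gamma\equiv\mathrm{id}$.

The surfaces near $f_0(M)$ are the graphs $f_0+wv$, so $\Sh\times\R^3$ is a topological manifold modelled on $C^1(M)$. The topology of $\Sh$ is induced by the Hausdorff distance $d$ between the sets $\{(f(x),n_f(x)):x\in M\}$. Indeed, $\pi$ restricts to a covering map on every surface that is $d$-close to $f_0(M)$, and this covering has one sheet because its sheets are ordered by $t$. It follows that $\Sh$ is a separable, completely metrizable absolute neighborhood retract (ANR).

\subsection{The area measure map}
Let $\Mo$ be the set of finite positive Borel measures $\mu$ on $S^2$ with $\int u\,d\mu(u)=0$, and let
\[
\B=\{\mu\in\Mo:\operatorname{supp}\mu=S^2\}.
\]
Both sets are convex. We give them the topology of weak convergence. It is induced by the WFR distance~\cite{liero}, and also by the norm
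\[
\|\mu\|=\sup\Big\{\int\phi\,d\mu:\ |\phi|\le1,\ \operatorname{Lip}\phi\le1\Big\}
\]
on signed measures. Functions on $S^2$ are always extended to $\R^3$ so as to be positively homogeneous of degree one. For $N\in\R^3$ put $\langle N\rangle=|N|\,\delta_{N/|N|}$, with $\langle0\rangle=0$. Then $\int\phi\,d\langle N\rangle=\phi(N)$, and $N\mapsto\langle N\rangle$ is Lipschitz.

\begin{definition}[Area measure]
For $f\in E$ let $\fa(f)$ be the measure-valued $2$-form given in oriented coordinates by $\langle\partial_1f\times\partial_2f\rangle\,dy_1\wedge dy_2$. The \emph{area measure} of $f$ is $\psi(f)=\int_M\fa(f)$.
\end{definition}

At a point where $|dh|_f\le1$ and $|dk|_f\le1$ we have, with an absolute constant $C$,
\begin{equation}\label{eq:lip}
\|\fa(f+h)-\fa(f+k)\|\le C\,|dh-dk|_f\,dA_f .
\end{equation}
The map $\psi$ is continuous and $\Gamma$-invariant, and it takes values in $\Mo$ by Stokes' theorem. It maps $\E$ into $\B$, because $n_f$ is continuous and onto. For an embedding, surjectivity of $n_f$ follows by maximizing linear functions. For an immersion it follows from $\deg n_f=\chi(M)/2\ne0$.

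\begin{theorem}\label{thm:main}
There is a continuous $G$-equivariant map $R:\E\times\B\to\E$ such that
\[
\psi(R(f,\mu))=\mu\qquad\text{and}\qquad R(f,\psi(f))=f
\]
for all $f\in\E$ and $\mu\in\B$. For embeddings, $R$ descends to a map $\Sh\times\B\to\Sh$ with the same properties.
\end{theorem}

The proof occupies Sections~\ref{sec:order} and~\ref{sec:proof}. Below we write $\X_\mu$ for the fiber of $\psi:\X\to\B$ over $\mu$.

\begin{corollary}\label{cor:fibration}
Let $\X$ be $\E$ or $\Sh$.
\begin{enumerate}[(a)]
\item For every $\mu\in\B$, the fiber $\X_\mu$ is a strong deformation retract of $\X$.
\item The map $\psi:\X\to\B$ is a surjective Hurewicz fibration. It is fiber homotopy equivalent to the projection $\B\times\X_{\mu_0}\to\B$, for any $\mu_0\in\B$.
\item If $f_0$ and $f_1$ lie in the same component of $\X$, then every path in $\B$ from $\psi(f_0)$ to $\psi(f_1)$ lifts to a path from $f_0$ to $f_1$.
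\item For every $\mu\in\Mo$ and $\epsilon>0$, the inclusion of $\{f\in\E\cap C^\infty:\WFR(\psi(f),\mu)<\epsilon\}$ into $\E$ is a weak homotopy equivalence.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) use $R(f,(1-t)\psi(f)+t\mu)$. For (b), a homotopy $\mu_{z,t}$ starting at $\psi(f_z)$ is lifted by $R(f_z,\mu_{z,t})$. The maps $f\mapsto(\psi(f),R(f,\mu_0))$ and $(\mu,g)\mapsto R(g,\mu)$ are fiber homotopy inverses, since $R\big(R(f,(1-t)\psi(f)+t\mu),\psi(f)\big)$ starts at $f$ and stays in its fiber. For (c) take any path $f_t$ from $f_0$ to $f_1$ and use $R(f_t,\mu_t)$.

The ball $O\subset\Mo$ in (d) is open and meets $\B$. It is convex, since $\WFR^2$ is convex~\cite{chizat}. So the homotopy in (a) deforms $\psi^{-1}(O)$ within itself onto a fiber. Finally, the smooth maps in an open subset of $E$ have the weak homotopy type of that subset~\cite{palais}.
\end{proof}

\begin{remark}
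By~\cite[Theorem 3.1]{HBK}, the fiber through a shape consists of the shapes at SRNF distance zero from it. Part (d) applies to smooth surfaces, and $\mu$ may be the measure of a polyhedron. It says that every SRNF ball, however small, carries the entire topology of the space of surfaces. The eversion mentioned in the introduction comes from (c): the maps $\pm\mathrm{id}:S^2\to\R^3$ have the same area measure, and they are regularly homotopic by~\cite{smale}.
\end{remark}

\section{Splitting of normal vectors}\label{sec:order}
This section deals only with measures. We introduce a relation that describes how an area measure can change under a corrugation of small slope. We then show that, after a small loss of mass, this relation holds between any two sufficiently close measures. Throughout, $r_*=1/100$ and $0<r\le r_*$.

\subsection{Splittings of small angle}
\begin{definition}[Splittings]
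An \emph{$r$-splitting} of $n\in S^2$ is a finite family of non-zero vectors $N_i\in\R^3$ with $\sum_iN_i=n$, each making an angle less than $r$ with $n$. For $\phi\in C(S^2)$ let
\[
\phi_r(n)=\inf\Big\{\sum_i\phi(N_i):\ (N_i)\text{ is an $r$-splitting of }n\Big\}.
\]
For $\nu,\mu\in\Mo$ we write $\nu\prec_r\mu$ if $\int\phi_r\,d\nu\le\int\phi\,d\mu$ for all $\phi\in C(S^2)$.
\end{definition}

Every splitting satisfies $\sum|N_i|\le2$. The smallest rotation that takes $n$ to $n'$ maps splittings to splittings, and it moves unit vectors by at most $|n-n'|$. Hence $\phi_r$ is continuous, and
\begin{equation}\label{eq:phir}
\sup|\phi_r|\le2\sup|\phi|,\qquad\operatorname{Lip}\phi_r\le2\operatorname{Lip}\phi .
\end{equation}
The relation $\prec_r$ is reflexive. It is preserved under convex combinations of pairs and under increasing $r$.

\begin{remark}
Without the bound on the angle, this is the order on measures that goes back to Reshetnyak~\cite{KR}. That order is a conical version of the convex order in Strassen's theorem~\cite{strassen}. The bound on the angle is what we need in order to control Gauss maps uniformly.
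\end{remark}

\subsection{Comparison of nearby measures}
\begin{theorem}\label{thm:local}
There is a continuous function $\theta:\B\times[0,r_*]\to[0,\infty)$, strictly increasing in $r$ and with $\theta(\mu,r)\le r$, such that for all $\mu\in\B$, $\nu\in\Mo$ and $r>0$,
\[
\|\nu-\mu\|\le\theta(\mu,r)^2\quad\Longrightarrow\quad(1-\theta(\mu,r))\,\nu\prec_r\mu .
\]
\end{theorem}

The loss of mass is necessary, since a splitting never decreases mass. The content of the theorem lies in the following lemma.

\begin{lemma}\label{lem:local}
Let $\mu_0\in\B$ and $r>0$. There are $\vartheta\in(0,1)$ and a neighborhood $\mathcal N\subset\B$ of $\mu_0$ such that $(1-s)\nu\prec_r\mu$ whenever $\mu\in\mathcal N$, $\nu\in\Mo$, $0<s\le\vartheta$ and $\|\nu-\mu\|\le\vartheta s$.
\end{lemma}

\begin{proof}
Cover $S^2$ by finitely many open caps $B_a$ of angular radius $r/8$, and write $kB_a$ for the concentric cap of $k$ times the radius. Let $(\rho_a)$ be a smooth subordinate partition of unity in which no $\rho_a$ vanishes identically. Given $\phi\in C(S^2)$, define on the open convex cone over $4B_a$ the function
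\[
h_a(N)=\inf\Big\{\sum_i\phi(N_i):\ \sum_iN_i=N,\ \text{all }N_i\text{ in this cone}\Big\}.
\]
It is finite and sublinear. Any two points of $4B_a$ make an angle less than $r$, so $\phi_r\le h_a\le\phi$ there. With $H=\sum_a\rho_ah_a$ we obtain
\[
\phi_r\le H\le\phi\qquad\text{on }S^2 .
\]
Adding a linear function to $\phi$ adds it to $\phi_r$, $h_a$ and $H$, and changes no integral against a measure in $\Mo$. Put
\[
m(\phi)=\min_{\ell\text{ linear}}\ \max_a\ \sup_{2B_a}|h_a-\ell| .
\]
If $m(\phi)=0$, then $H$ is linear and $\int\phi_r\,d\nu\le0\le\int\phi\,d\mu$. It therefore suffices to consider \emph{normalized} $\phi$, by which we mean that $m(\phi)=1$ and that the minimum is attained at $\ell=0$. For such $\phi$ we have $|H|\le1$. Since bounded convex functions are locally Lipschitz, we also have $\operatorname{Lip}H\le L$, with $L\ge1$ independent of $\phi$.

\smallskip
\noindent\textbf{Claim:} There are $c>0$ and a neighborhood $\mathcal N$ of $\mu_0$ such that, for all $\mu\in\mathcal N$ and all normalized $\phi$,
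\[
\int(\phi-H)\,d\mu\ge c\qquad\text{or}\qquad\int H\,d\mu\ge c .
\]

\noindent\textit{Proof of the Claim:} Suppose not. Then there are $\mu^j\to\mu_0$ and normalized $\phi^j$ for which both integrals are less than $1/j$. Along a subsequence, $h_a^j$ converges locally uniformly on $2B_a$ to a sublinear function $h_a$, and $H^j$ converges uniformly to $H=\sum\rho_ah_a$. On $4B_a$ we have $(h^j_a-H^j)^+\le\phi^j-H^j$. Since $\mu_0$ has full support, $\liminf_j\mu^j(O)>0$ for every non-empty open set $O$. Therefore
\begin{equation}\label{eq:dense}
\limsup_j\ \inf_O\,(h_a^j-H)\le0\qquad\text{for every non-empty open }O\subset4B_a .
\end{equation}
It follows that $h_a\le H$ on $2B_a$. As $H$ is a convex combination of the $h_a$, we get $H=h_a$ wherever $\rho_a>0$. So $H$ is locally convex on $\R^3\setminus\{0\}$, and by continuity it is convex on $\R^3$. Choose a linear function $\ell\le H$. Then $\int(H-\ell)\,d\mu_0=\int H\,d\mu_0\le0$, and full support gives $H=\ell$.

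We now show that $k^j=h_a^j-\ell$ tends to zero uniformly on $2B_a$. Choose finitely many small open sets in $4B_a$ such that, whenever one point is picked from each, the positive hull of these points contains $3B_a$. The coefficients that represent a point of $3B_a$ have sum at most $2$. So \eqref{eq:dense} and sublinearity give $\sup_{3B_a}k^j\le o(1)$. Next choose $u_0$ with $\rho_a(u_0)>0$, so that $k^j(u_0)\to0$. There is $b>0$ such that $u_0-bu$ lies in the cone over $3B_a$ for all $u\in2B_a$. Then, uniformly in $u$,
\[
b\,k^j(u)\ge k^j(u_0)-k^j(u_0-bu)\ge-o(1).
\]
Thus $m(\phi^j)\to0$. This contradicts the normalization and proves the Claim.

\smallskip
We may assume that the measures in $\mathcal N$ have mass at most $A$. Let $\vartheta=\min\{\frac12,\frac c{2A},\frac cL\}$. For normalized $\phi$,
\[
\int\phi\,d\mu-(1-s)\int\phi_r\,d\nu\ \ge\ \int(\phi-H)\,d\mu+s\int H\,d\mu-L\|\nu-\mu\| .
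\]
In the first case of the Claim, the first two terms on the right add up to at least $c-sA\ge sc$. In the second case they also add up to at least $sc$, because $\phi\ge H$. Since $L\|\nu-\mu\|\le sc$, the right side is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Call $\vartheta$ admissible for $(\mu,r)$ if the conclusion of Lemma~\ref{lem:local} holds for this $\mu$. Admissibility is preserved when $\vartheta$ is decreased or $r$ is increased. By the lemma, applied with $r/2$, each point of $\B\times(0,r_*]$ has a neighborhood on which a single value is admissible. A partition of unity gives a continuous admissible function $\vartheta(\mu,r)\in(0,1)$. Put $\theta(\mu,r)=\int_0^r\vartheta(\mu,t)\,dt$. This number is smaller than $\vartheta(\mu,t)$ for some $t\le r$, so it is admissible for $(\mu,r)$. Now take $s=\theta(\mu,r)$.
\end{proof}

\section{The area measure map as a fibration}\label{sec:proof}
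In this section we prove Theorem~\ref{thm:main}. We first realize the relation $\prec_r$ approximately by corrugating a single surface. We then do the same for families, and finally we pass to exact solutions by iteration.

\subsection{Corrugation of a single surface}
\begin{lemma}\label{lem:pattern}
Let $f\in\E$, let $\nu\prec_r\mu$, and let $\epsilon>0$. There are a continuous family $W^\Lambda\in C^1(M,\R^3)$, $\Lambda\ge1$, and a continuous measure-valued $2$-form $\fb$ such that
\begin{enumerate}[(a)]
\item $|dW^\Lambda|_f\le2r$, and $\sup|W^\Lambda|\to0$ as $\Lambda\to\infty$;
\item $\int\omega\,\fa(f+W^\Lambda)\to\int\omega\,\fb$ for every $\omega\in C(M)$;
\item $\|\int\fb-\mu\|\le2\|\psi(f)-\nu\|+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (Roofs).} Let $(N_i)$ be an $r$-splitting of $n$, and identify $n^\perp$ isometrically with $\R^2$. We show that there are smooth $\mathbb Z^2$-periodic functions $w$ with $|\nabla w|\le\tan r$ for which
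\[
\int_{[0,1]^2}\langle n-\nabla w\rangle\,dy\quad\text{is arbitrarily close to}\quad\sum_i\langle N_i\rangle .
\]
The integral is the area measure of the graph of $w$ over the unit square. By mixing in a small multiple of another splitting, we may assume that the $N_i$ span $\R^3$. Minkowski's theorem gives a convex polytope with area measure $\langle-n\rangle+\sum\langle N_i\rangle$. Since $N_i\cdot n>0$, its upper boundary is the graph of a function that is defined on the base polygon and vanishes on the boundary of this polygon. The base has area one, and the slopes are less than $\tan r$. By Vitali's theorem, finitely many disjoint homothetic copies of the base fill the unit square up to a set of arbitrarily small area. Put the rescaled function on each copy, extend by zero and periodically, and mollify.

\textbf{Step 2 (Choice of the splittings).} Triangulate $M$ finely. In each triangle $D_j$ choose a point $x_j$, and oriented coordinates $y$ in which $df(x_j)$ is an isometry and $df$ is nearly constant on $D_j$. Let $n_j=n_f(x_j)$, let $A_j$ be the area of $f|_{D_j}$, and put $\nu'=\sum A_j\delta_{n_j}$. As the mesh tends to zero, $\nu'\to\psi(f)$.

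Let $\mathcal C$ be the set of measures $\sum_jA_j\sum_i\langle N_{ji}\rangle$, where $(N_{ji})_i$ is an $r$-splitting of $n_j$. This set is convex. The test functions $\phi$ in the definition of $\|\cdot\|$ form a compact convex subset of $C(S^2)$. By the minimax theorem, the assumption $\nu\prec_r\mu$, and \eqref{eq:phir},
\[
\inf_{m\in\mathcal C}\|m-\mu\|=\sup_\phi\Big(\int\phi_r\,d\nu'-\int\phi\,d\mu\Big)\le\sup_\phi\int\phi_r\,d(\nu'-\nu)\le2\|\nu'-\nu\| .
\]
Choose splittings that nearly attain the infimum, and let $w_j$ be the corresponding functions from Step 1.

\textbf{Step 3 (The corrugation).} Let $\chi_j:D_j\to[0,1]$ be smooth, compactly supported in the interior of $D_j$, and equal to one on most of $D_j$. On $D_j$ put
\[
W^\Lambda(y)=\Lambda^{-1}\chi_j(y)\,w_j(\Lambda y)\,n_j,\qquad\text{so that}\qquad dW^\Lambda=\chi_j\,n_j\otimes dw_j(\Lambda y)+O(\Lambda^{-1}).
\]
Then (a) holds for large $\Lambda$, and for all $\Lambda\ge1$ after a shift of the parameter. The coefficient of $\fa(f+W^\Lambda)$ has the form $F(y,\Lambda y)+O(\Lambda^{-1})$, where $F$ is continuous, and periodic in its second argument. Let $\fb$ be the average of $F$ over this argument. This gives (b).

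If $df$ were constant and $\chi_j=1$ on $D_j$, then $\int_{D_j}\fb$ would equal $A_j\int\langle n_j-\nabla w_j\rangle\,dy$. By \eqref{eq:lip}, the total error in this replacement is small when the mesh is fine and the sets $\{\chi_j\ne1\}$ are small, independently of the $w_j$. This gives (c).
\end{proof}

\subsection{Corrugation of families}
Averaging two corrugations does not average their area measures. To glue local solutions we therefore assign them to different, finely interlaced parts of the surface.

\begin{proposition}\label{prop:stage}
Let $P\subset\E\times\B$ be open and $G$-invariant, and write $\mu_p$ for the second component of $p\in P$. Let $p\mapsto f_p\in\E$ be continuous and equivariant. Let $r:P\to(0,r_*]$ and $\epsilon:P\to(0,\infty)$ be continuous and invariant, and assume that $\psi(f_p)\prec_{r(p)}\mu_p$ for all $p$. Then there is a continuous equivariant map $p\mapsto g_p\in\E$ with
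\[
\|g_p-f_p\|_{f_p}\le8r(p)\qquad\text{and}\qquad\|\psi(g_p)-\mu_p\|\le\epsilon(p).
\]
\end{proposition}

\begin{proof}
It is enough to obtain the second bound with $C\epsilon(p)$, where $C$ is an absolute constant. The space $P/G$ is separable and metrizable, so invariant partitions of unity exist. They give the following principle.
\begin{enumerate}
\item[($*$)] Consider an invariant condition on pairs $(p,\kappa)$. If each point has a neighborhood on which the condition holds for all $\kappa$ above some threshold, then it holds along a continuous invariant function $\kappa(p)$.
\end{enumerate}

\textbf{Step 1 (Local solutions).} Fix $p_0\in P$. Apply Lemma~\ref{lem:pattern} to $f_{p_0}$, with $\nu=\psi(f_{p_0})$ and accuracy $\epsilon(p_0)/2$. Let $\gamma(p)$ be the map \eqref{eq:slice}, evaluated at the first component of $p$, and put
\[
\tilde f_p=f_{p_0}\circ\gamma(p),\qquad W_p^\Lambda=W^\Lambda\circ\gamma(p),\qquad\fb_p=\gamma(p)^*\fb .
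\]
These depend continuously and equivariantly on $p$, and $\tilde f_{p_0}=f_{p_0}$. By \eqref{eq:lip} there is an invariant neighborhood of $p_0$ on which, for all $\Lambda$,
\begin{equation}\label{eq:localsol}
|dW^\Lambda|_f\le3r,\qquad
\|\fa(f+W^\Lambda)-\fa(\tilde f+W^\Lambda)\|\le\frac{\epsilon\,dA_f}{\int_MdA_f},\qquad
\Big\|\int\fb-\mu\Big\|\le\epsilon .
\end{equation}
Here and below we omit the index $p$. Refine these neighborhoods to a locally finite cover by invariant open sets $U_1,U_2,\dots$, with data $\gamma_k,\tilde f_k,W_k^\Lambda,\fb_k$. Choose continuous invariant functions $t_k:P\to[0,1]$, supported in $U_k$, with $\max_kt_k=1$ everywhere.

\textbf{Step 2 (Interlaced cutoffs).} Fix a Morse function $\tau$ on $M$. For $t\in[0,1]$ and $\kappa\ge1$, let $\zeta_{t,\kappa}$ be the convolution of the indicator function of $[0,t]+\mathbb Z$ with a standard mollifier of width $1/\kappa$. Put $\eta_{t,\kappa}=\zeta_{t,\kappa}(\kappa\tau)$. This function depends continuously on $(t,\kappa)$ in $C^1(M)$, and $\eta_{0,\kappa}=0$, $\eta_{1,\kappa}=1$. The push-forward of area under $\tau$ is absolutely continuous. By the Riemann--Lebesgue lemma for periodic functions, as $\kappa\to\infty$,
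\begin{equation}\label{eq:RL}
\eta_{t,\kappa}\to t\quad\text{and}\quad\eta_{t,\kappa}(1-\eta_{t,\kappa})\to0\qquad\text{weakly$^*$ in }L^\infty(M),\text{ uniformly in }t .
\end{equation}

Let $\fc_0=0$, and define inductively
\[
\eta_k=\eta_{t_k,\kappa_k}\circ\gamma_k\quad(\text{and }\eta_k=0\text{ outside }U_k),\qquad\fc_k=\eta_k\fb_k+(1-\eta_k)\fc_{k-1}.
\]
Here the continuous invariant function $\kappa_k$ on $U_k$ is chosen so that
\begin{equation}\label{eq:kappa}
\Big\|\int(\eta_k-t_k)(\fb_k-\fc_{k-1})\Big\|+\int\eta_k(1-\eta_k)\,dA_f\le2^{-k}\epsilon .
\end{equation}
To see that this is possible, change variables by $\gamma_k$. The bounded functions in \eqref{eq:RL} are then integrated against continuous forms that do not involve $\kappa_k$ and that depend continuously on $p$ in the uniform norm. So \eqref{eq:kappa} holds near any given point for all large $\kappa_k$, and ($*$) applies.

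Put $\omega_k=\eta_k\prod_{l>k}(1-\eta_l)$ and $s_k=t_k\prod_{l>k}(1-t_l)$. All sums and products are locally finite in $p$. Since some $t_l$ equals one, $\sum\omega_k=1$ and $\sum s_k=1$. By \eqref{eq:kappa}, $\int\fc_k$ is within $2^{-k}\epsilon$ of $t_k\int\fb_k+(1-t_k)\int\fc_{k-1}$. Hence $\sum\int\omega_k\fb_k$ is within $\epsilon$ of $\sum s_k\int\fb_k$, and \eqref{eq:localsol} gives
\begin{equation}\label{eq:mix}
\Big\|\sum_k\int\omega_k\fb_k-\mu\Big\|\le2\epsilon .
\end{equation}
If a probability vector $(\omega_k)$ is multiplied by $1-\eta$ and the entry $\eta$ is appended, then $1-\sum\omega_k^2$ increases by at most $2\eta(1-\eta)$. Starting from the vector $(1)$, we get $1-\sum\omega_k^2\le2\sum\eta_k(1-\eta_k)$. Thus
\begin{equation}\label{eq:defect}
\int\sum_k\omega_k(1-\omega_k)\,dA_f\le2\epsilon .
\end{equation}

\textbf{Step 3 (Choice of the frequency).} Let $h^\Lambda=\sum\omega_kW_k^\Lambda$. The $\omega_k$ do not depend on $\Lambda$. Hence, as $\Lambda\to\infty$ and locally uniformly in $p$,
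\[
\sup|h^\Lambda|\to0,\qquad dh^\Lambda=\sum_k\omega_k\,dW_k^\Lambda+o(1).
\]
By \eqref{eq:chord} and \eqref{eq:localsol} we get $\|h^\Lambda\|_f\le6r+o(1)$. We also get $|dh^\Lambda-dW_k^\Lambda|_f\le1-\omega_k+o(1)$ for $p\in U_k$. So \eqref{eq:lip} and \eqref{eq:defect} give
\[
\Big\|\psi(f+h^\Lambda)-\sum_k\int\omega_k\,\fa(f+W_k^\Lambda)\Big\|\le C\epsilon+o(1).
\]
By \eqref{eq:localsol}, replacing $f$ by $\tilde f_k$ in the $k$-th term changes the sum by at most $\epsilon$.

By Lemma~\ref{lem:pattern}(b), $\int\omega_k\,\fa(\tilde f_k+W_k^\Lambda)\to\int\omega_k\fb_k$. After the change of variables $\gamma_k$, the forms in these integrals are bounded and independent of $p$, while the test function $\omega_k\circ\gamma_k^{-1}$ is continuous in $p$. So the sum of the differences is at most $\epsilon$ near any given point, for all large $\Lambda$. Together with \eqref{eq:mix}, this shows that near any given point and for all large $\Lambda$,
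\[
\|h^\Lambda\|_f\le8r\qquad\text{and}\qquad\|\psi(f+h^\Lambda)-\mu\|\le C\epsilon .
\]
Choose $\Lambda(p)$ by ($*$) and put $g=f+h^{\Lambda}$. It lies in $\E$ because $8r<1$.
\end{proof}

\subsection{Exact solutions}
Let
\[
\mathcal U=\{(f,\mu)\in\E\times\B:\ \|\psi(f)-\mu\|<\theta(\mu,r_*)^2\},
\]
and define $r:\mathcal U\to[0,r_*)$ by the equation $\theta(\mu,r(f,\mu))^2=\|\psi(f)-\mu\|$. This function is continuous and invariant, and it vanishes exactly where $\psi(f)=\mu$. Note that $\mathcal U$ and $r$ depend on $f$ only through $\psi(f)$.

\begin{lemma}\label{lem:R0}
There is a continuous equivariant map $R_0:\mathcal U\to\E$ with
\[
\psi(R_0(f,\mu))=\mu\qquad\text{and}\qquad\|R_0(f,\mu)-f\|_f\le20\,r(f,\mu).
\]
\end{lemma}

\begin{proof}
Let $P=\{r>0\}\subset\mathcal U$, and put $r_j=2^{-j}r$ and $\theta_j=\theta(\mu,r_j)$. Starting with $f_0=f$, we construct continuous equivariant maps $f_j:P\to\E$ with $\|\psi(f_j)-\mu\|\le\theta_j^2$.

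Given $f_j$, let $f_j'=(1-\theta_j)^{1/2}f_j$. By Theorem~\ref{thm:local}, $\psi(f_j')=(1-\theta_j)\psi(f_j)\prec_{r_j}\mu$. Proposition~\ref{prop:stage}, applied to $f_j'$ with $\epsilon=\theta_{j+1}^2$, gives $f_{j+1}$. It satisfies
\[
\|f_{j+1}-f_j\|_{f_j}\le8r_j+\theta_j\le9r_j .
\]
By \eqref{eq:compare} and induction,
\[
1+\|f_j-f\|_f\le\prod_{i<j}(1+9r_i)\le e^{18r}\le1+20r,\qquad\|f_{j+1}-f_j\|_f\le11r_j .
\]
So the $f_j$ converge in $E$, locally uniformly on $P$. The limit $R_0$ is continuous and equivariant, and it satisfies the stated estimate. It takes values in $\E$ because $20r<1$, and $\psi(R_0(f,\mu))=\mu$ because $\theta_j\to0$. Where $r=0$ we put $R_0(f,\mu)=f$. The estimate shows that $R_0$ is continuous at these points too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $(f,\mu)\in\E\times\B$, put
\[
\mu_t=(1-t)\psi(f)+t\mu,\qquad b=\min_{0\le t\le1}\theta(\mu_t,r_*)^2,\qquad s=\frac{b}{b+\|\psi(f)-\mu\|}.
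\]
The numbers $b$ and $s$ are positive, and they are continuous invariant functions of $(f,\mu)$. Let $t_k=\min\{1,ks\}$. Then $\|\mu_{t_{k+1}}-\mu_{t_k}\|<b$, so we may define
\[
g_0=f,\qquad g_{k+1}=R_0(g_k,\mu_{t_{k+1}}).
\]
Each $g_k$ is a continuous equivariant function of $(f,\mu)$, and $\psi(g_k)=\mu_{t_k}$. The sequence is constant once $t_k=1$, and the first such $k$ is locally bounded. Its final value $R(f,\mu)$ has all the required properties.
\end{proof}

\section{The geometry of the fibers}
In this section we determine the fibers up to homeomorphism, and we find the surfaces that can be uniformly approximated from a given fiber. We then show that the flexibility is lost at regularity $C^2$.

\subsection{The topological type of a fiber}
By a Hilbert manifold we mean a separable metrizable space that is locally homeomorphic to $\ell^2$.

\begin{theorem}\label{thm:hilbert}
For every $\mu\in\B$, the fiber $\Sh_\mu$ is a Hilbert manifold homeomorphic to $\Sh$. If $M=S^2$, then the outward oriented surfaces in $\Sh_\mu$ form a space homeomorphic to $\ell^2$.
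\end{theorem}

We use two results of infinite-dimensional topology. The first is that homotopy equivalent Hilbert manifolds are homeomorphic~\cite{henderson}. The second is Toru\'nczyk's criterion~\cite{torunczyk}, in which $Q$ denotes the Hilbert cube. A separable, completely metrizable ANR $(Y,d)$ is a Hilbert manifold provided that the following holds. For all maps $F_1,F_2,\ldots:Q\to Y$ and every continuous $\epsilon:Y\to(0,\infty)$, there are maps $F_i':Q\to Y$ with $d(F_i',F_i)<\epsilon\circ F_i$ whose images are pairwise disjoint and form a locally finite family.

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
As a retract of $\Sh$, the space $Y=\Sh_\mu$ is a separable, completely metrizable ANR. We verify the criterion by putting smaller and smaller bumps on the surfaces. We may assume that $\epsilon\le1$ and $\operatorname{Lip}\epsilon\le1/2$. Put $a(\Sigma)=c\,\epsilon(\Sigma)/(1+\diam\Sigma)$. If the absolute constant $c$ is small, then $\|h\|_f\le3a([f])$ implies $d([f+h],[f])<\epsilon([f])$.

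By \eqref{eq:slice}, $\Emb\to\Sh$ is a principal bundle. Since $Q$ is contractible, $F_i$ lifts to a family of embeddings $f_q$, $q\in Q$. Write $a_q=a([f_q])$, and fix a chart centered at a point $x_0\in M$. Let $b:[0,\infty)\to\R$ be smooth, compactly supported and constant near $0$, with $\max|b'|=1$. For small $\lambda>0$ put
\[
h_q(y)=a_q\lambda\,b\big(|df_q(x_0)y|/\lambda\big)\,n_{f_q}(x_0),\qquad g_q=R_0(f_q+h_q,\mu),\qquad F_i'(q)=[g_q].
\]
Let $\lambda\to0$. Uniformly in $q$, we have $\|h_q\|_{f_q}\le2a_q+o(1)$ by \eqref{eq:chord}, and $\psi(f_q+h_q)\to\mu$. Lemma~\ref{lem:R0} then gives $\|g_q-f_q-h_q\|_{f_q}\to0$. Hence $d(F_i',F_i)<\epsilon\circ F_i$ for small $\lambda$. Moreover, each $F_i'(q)$ contains two points at distance $O(\lambda)$ whose normals make an angle of at least $a_q/2$.

On a compact subset of $\Sh$, the normals are equicontinuous functions of the position in $\R^3$. We can therefore choose $\lambda=\lambda_i$ inductively so that $F_i'(Q)$ misses the earlier images, and so that the two points are within $1/i$ of each other. Suppose that the images are not locally finite. Then some sequence $F'_{i_k}(q_k)$ with $i_k\to\infty$ converges. We have $\epsilon\circ F_i\ge\frac23\epsilon\circ F_i'$, and the diameters stay bounded, so the numbers $a(F_{i_k}(q_k))$ are bounded away from zero. This contradicts equicontinuity.

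Thus $\Sh_\mu$ is a Hilbert manifold. The same argument without $R_0$ shows that $\Sh$ is one as well. By Corollary~\ref{cor:fibration}(a) they are homotopy equivalent, and hence homeomorphic. Finally, the space of smoothly embedded spheres in $\R^3$ is contractible by Hatcher's theorem~\cite{hatcher}. The spaces $\Emb$ and $\Gamma$ have the weak homotopy types of their smooth versions~\cite{palais}, so the outward component of $\Sh$ is contractible too. This gives the last statement.
\end{proof}

\subsection{A Nash--Kuiper theorem}
Recall that the support functions of non-empty compact convex sets are the sublinear functions $h:\R^3\to\R$.

\begin{theorem}\label{thm:closure}
Let $f\in\E$ and $\mu\in\B$. Then $f$ is a uniform limit of elements of $\E_\mu$ if and only if
\begin{equation}\label{eq:short}
\int_Mh(n_f)\,dA_f\le\int_{S^2}h\,d\mu\qquad\text{for every support function }h .
\end{equation}
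In this case the approximating surfaces can be chosen in the component of $f$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:short} plays the role of shortness in the Nash--Kuiper theorem. Every sufficiently small rescaling of any $f\in\E$ satisfies it. Indeed, we may assume that $h\ge0$, and then $\int h\,d\mu\ge c_\mu\max_{S^2}h$ with $c_\mu=\min_{|e|=1}\int(e\cdot u)^+d\mu(u)>0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
\textbf{Part 1 (Necessity).} This is the classical lower semicontinuity of convex parametric integrals. We include the argument. Let $g_k\in\E_\mu$ converge uniformly to $f$. Let $h$ be the support function of a set $K$, where we may assume that $0\in K$. Given $x_0\in M$, choose $e\in K$ with $e\cdot n_f(x_0)=h(n_f(x_0))$. We claim that for $\epsilon>0$ and all small closed discs $D$ around $x_0$,
\[
\liminf_k\int_Dh(n_{g_k})\,dA_{g_k}\ge\liminf_k\int_D(e\cdot n_{g_k})^+dA_{g_k}\ge\int_D\big(h(n_f)-\epsilon\big)\,dA_f .
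\]
The first inequality holds because $0,e\in K$. The second is trivial if $h(n_f(x_0))=0$. Otherwise the projection of $f|_D$ to $e^\perp$ is an orientation preserving embedding. For large $k$, the projection of $g_k|_D$ then has degree one over any given compact subset of the interior of its image, and the area formula gives the claim. Summing over finitely many disjoint discs that nearly fill $M$ gives \eqref{eq:short}.

\textbf{Part 2 (Sufficiency).} Let $r=r_*$ and $\nu=\psi(f)$. Let $\mathcal C$ be the set of endpoints of finite chains $\nu=\nu_0\prec_r\nu_1\prec_r\dots\prec_r\nu_k$. This set is convex. We first show that $\mu$ lies in its weak closure.

Given $\phi\in C(S^2)$, put $\phi^0=\phi$ and $\phi^{k+1}=(\phi^k)_r$. For every $\nu'\in\Mo$ there is a measure $\nu''$ with $\nu'\prec_r\nu''$ and with $\int\phi\,d\nu''$ arbitrarily close to $\int\phi_r\,d\nu'$. To get it, divide $S^2$ into small Borel sets, use the rotated copies of one nearly optimal splitting on each set, and integrate $\sum\langle N_i\rangle$ against $\nu'$. Applying this to $\phi^{k-1},\dots,\phi^0$ in turn gives
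\[
\inf_{m\in\mathcal C}\int\phi\,dm\le\int\phi^k\,d\nu\qquad\text{for all }k .
\]
The functions $\phi^k$ decrease to a function $h\le\phi$ with values in $[-\infty,\infty)$. It satisfies $h(N+N')\le h(N)+h(N')$ whenever $N$ and $N'$ make an angle less than $r$. If $h=-\infty$ at one point, then $h=-\infty$ on the cap of radius $r/2$ around that point, and hence everywhere. In that case the infimum above is $-\infty$. Otherwise $h$ is finite and locally convex away from the origin, so it is a support function. Monotone convergence and \eqref{eq:short} then give
\[
\inf_{m\in\mathcal C}\int\phi\,dm\le\int h\,d\nu\le\int h\,d\mu\le\int\phi\,d\mu .
\]
By the Hahn--Banach theorem, $\mu$ lies in the closure of $\mathcal C$.

Now let $\epsilon>0$ and choose a chain with $\|\nu_k-\mu\|<\epsilon$. Apply Lemma~\ref{lem:pattern} once for each link, with sufficiently small errors and large $\Lambda$. By \eqref{eq:chord}, each step stays in the same component of $\E$. We obtain $g$ with $\sup|g-f|<\epsilon$ and $\|\psi(g)-\mu\|<2\epsilon$. As $\epsilon\to0$ we have $r(g,\mu)\to0$. By Lemma~\ref{lem:R0}, a translate of $R_0(g,\mu)\in\E_\mu$ is uniformly within $20\,r(g,\mu)\diam g(M)$ of $g$.
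\end{proof}

\subsection{The role of the regularity}
Let $\sigma$ denote the area measure of the unit sphere.

\begin{proposition}\label{prop:C2}
Let $f:M\to\R^3$ be a $C^2$ immersion with $\psi(f)\le C\sigma$. Then $f$ parametrizes a strictly convex sphere. Consequently, for every genus, the restriction of $\psi$ to $C^2$ embeddings does not have the path lifting property over $\B$.
\end{proposition}

\begin{proof}
Let $K$ be the Gauss curvature. For a closed disc $D\subset M$, the area formula gives
\[
\int_DdA_f\le\psi(f)\big(n_f(D)\big)\le C\sigma\big(n_f(D)\big)\le C\int_D|K|\,dA_f .
\]
Thus $|K|\ge1/C$ everywhere. Since $K>0$ somewhere, Hadamard's theorem gives the first statement. Now let $f$ be a non-convex $C^2$ embedding, and let $\mu_t$ be the heat flow of $\psi(f)$ on $S^2$. This is a path in $\B$, and $\mu_t$ has bounded density for $t>0$. A lift starting at $f$ would make $f(M)$ a limit of convex surfaces, which is impossible.
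\end{proof}

For $C^2$ surfaces the fibers therefore do depend on the measure. The fiber over $\sigma$ contains only the round sphere with its two orientations, whereas other fibers contain the families of~\cite{KM}. The next example shows that $C^2$ cannot be replaced by $C^{1,1}$ in the first statement of the proposition.

\begin{example}
For $0<|a|\le1$, rotate about the $z$-axis the curve $(\rho(t),z(t))$, $|t|\le\pi/6$, given by
\[
\rho^2=\tfrac34+a\big(\cos^2t-\tfrac34\big),\qquad z'=\frac{a\cos^2t}{\rho}.
\]
On the resulting band $Z_a$ the outward normal has latitude $t$, and the area element is $|a|$ times that of the unit sphere. Both boundary circles have radius $\sqrt3/2$, and $Z_1$ is the equatorial zone of the unit sphere. Replace this zone by a stack of the three bands $Z_{a_1}$, $Z_{-a_2}$, $Z_{a_3}$, where $a_i>0$ and $a_1+a_2+a_3=1$. The result is an embedded non-convex surface of class $C^{1,1}$ with area measure $\sigma$.
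\end{example}

\section{Conclusion}
We have shown that the area measures of closed embedded $C^1$ surfaces, in any fixed isotopy class, are exactly the measures with full support and zero first moment. Over this set the shape space is a fibration that is trivial up to fiber homotopy, and all of its fibers are homeomorphic to the shape space itself. In particular, the set of shapes at SRNF distance zero from a given shape has the same topology as the set of all shapes. Under uniform limits, all that remains of the constraint is the family of inequalities \eqref{eq:short}.

\smallskip
\noindent\textbf{Open Questions and Future Work:} We have not proved that $\psi$ is a locally trivial bundle in the strict sense. This would require the homeomorphisms of Theorem~\ref{thm:hilbert} to depend continuously on $\mu$. For finitely supported measures we obtain only the approximate statement of Corollary~\ref{cor:fibration}(d), and the topology of the exact fibers among polyhedra remains to be determined. Finally, our construction gives no H\"older estimate for the Gauss map. When $\mu$ has a smooth positive density, it is natural to ask whether Corollary~\ref{cor:fibration}(a) holds in $C^{1,\alpha}$ for every $\alpha<1$.

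\end{document}
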